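Claude

*Autonomous unpublished manuscript*

Article

# Growing One Hidden Layer Removes the Barriers of Correntropy and Other Non-Convex Objectives

**Abstract:** Correntropy is not concave in the output of a network, and under impulsive noise it has poor local maxima at every width. Constructive methods rest on the expectation that added hidden nodes open a way out of them. We prove this for arbitrary noise and for every smooth Lipschitz objective. Suppose that some projection of the bounded input has a bounded density, and that a correction with output weights of $\ell_1$ norm $B$ would raise the objective by $\gamma$. Then $\widetilde O(B^2/(\sigma^2\gamma))$ new nodes, where $\sigma$ is the kernel width, realize half of this gain along a continuous path that falls below its starting value by an arbitrarily small amount. The old nodes remain frozen, and the input dimension does not enter the bound. This order is optimal up to logarithms, even when all weights are retrained. Added nodes also make the loops and higher-dimensional cavities of the superlevel sets contractible. Earlier width guarantees of this kind assume a convex loss. In contrast, we show that monotone growth by single nodes can fail by a constant.

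**Keywords:** correntropy; constructive network; non-Gaussian noise; non-convex loss; spurious valley; mode connectivity; Hilbert transform

## 1. Introduction

Correntropy is a widely used replacement for the mean square error (MSE) when data contain impulsive noise [1]. It gives almost no weight to large errors, and its maximizer is a smoothed conditional mode [2]. The price is a second source of non-convexity. Besides being non-convex in the weights, the problem is non-convex in the prediction itself. A network can follow the wrong peak of the conditional distribution on part of the input space, and the straight line from its output to a better output then crosses a deep valley.

Constructive networks enlarge the model during training. Fahlman and Lebiere [3] introduced cascade correlation. Barron [4] obtained a squared error of order $B^2/m$ with $m$ greedily chosen nodes. Kwok and Yeung [5] proved convergence under the MSE when the earlier nodes are frozen. Nayyeri et al. [6] brought this approach to the Gaussian correntropy, with the explicit aim of overcoming its local solutions by adding nodes to a single hidden layer.

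The effect of width on the landscape has been studied mainly for convex losses. Freeman and Bruna [7] bounded the barrier between two shallow rectified networks by $O(m^{-1/d})$ in input dimension $d$. Baturin [8] obtained $O(m^{-1/(d-1)})$ for convex Lipschitz losses. Venturi et al. [9] and Nguyen [10] excluded spurious valleys when the width exceeds the sample size. The authors of [9] also showed that, for the square loss, a random initialization admits a descent path to a risk level that decays almost like $1/m$. Kuditipudi et al. [11] connected networks that are stable under dropout. Shevchenko and Mondelli [12] obtained dimension-free barrier bounds between solutions of stochastic gradient descent for the square loss. Non-convex robust losses are treated in [13,14], where a benign landscape comes from assumptions on the statistical model rather than from added nodes.

In this paper, we show that convexity of the loss can be dropped at only a logarithmic cost in width. To our knowledge, this is the first dimension-free guarantee that width removes the barriers of a general non-convex loss. The contributions are the following.

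1. With $m$ added nodes, every network that is more than $\widetilde O(B^2/(\sigma^2m))$ below the optimum of its norm class can be improved to that level across an arbitrarily small barrier (Theorem 1 and Corollary 1). The noise may be multimodal, asymmetric and input-dependent.
2. Below a similar level, every $k$-dimensional family of such networks can be contracted to a point without leaving its superlevel set (Theorem 2).
3. The order $B^2/(\sigma^2m)$ cannot be improved (Theorem 3).
4. Frozen nodes added one by one can reach the global maximum of correntropy if any positive loss is tolerated on the way (Corollary 2). This is false with zero tolerance (Proposition 1).

Section 2 fixes the notation, and Section 3 reviews the closest results. Section 4 presents the construction and the main theorems. Section 5 shows their sharpness, and Section 6 concludes. The longer proofs are in Appendix A.

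## 2. Mathematical Notations, Definitions and Preliminaries

The letter $C$ denotes absolute constants whose values may change from line to line.

### 2.1. Probability Space and Objective Function

Let $(X,Y)$ be a random pair in which $X\in\mathbb R^d$ is bounded. We write $L^2$ for the functions with $\|f\|^2=E f(X)^2<\infty$. The objective to be maximized is

$$V(f)=E\,Q(Y,f(X)).$$

Here $E|Q(Y,0)|<\infty$, and $Q(y,t)$ is twice continuously differentiable in $t$ with

$$|\partial_tQ|\le 1/\sigma,\qquad |\partial_t^2Q|\le 1/\sigma^2. \tag{1}$$

Correntropy, without its normalizing constant, is the case $Q(y,t)=\exp(-(y-t)^2/2\sigma^2)$. The negatives of the Tukey and Geman–McClure losses also qualify after scaling. For these three objectives, nothing is assumed about $Y$.

**Definition 1.** The input is *$(\rho,\omega)$-spread* if there are an affine function $\xi$ with $\xi(X)\in[0,1)$ almost surely and a probability density $p\le\rho$ on $[0,1]$ such that

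$$\Big|P(\xi(X)\in I)-\int_Ip\Big|\le\omega\quad\text{for every interval }I.$$

The case $\omega=0$ says that one projection of $X$ has a bounded density. Positive values of $\omega$ will cover finite datasets. Note that $\rho\ge1$.

### 2.2. Network Structure

A network with $L$ hidden nodes is

$$f_\theta(x)=\sum_{i=1}^L\beta_i\tanh z_i(x),\qquad z_i(x)=\langle w_i,x\rangle+b_i,$$

where $\theta=(\beta_i,w_i,b_i)_{i\le L}\in\Theta_L=\mathbb R^{L(d+2)}$. A node is *idle* if $\beta_i=0$. Newly added nodes start idle.

For $B\ge\sigma$ and $W\ge1$, let $\mathcal N(B,W)$ consist of the networks of any width with $\sum_i|\beta_i|\le B$ and $|z_i(X)|\le W$ almost surely. We put

$$V^*_{B,W}=\sup_{\mathcal N(B,W)}V,\qquad V^*=\sup_{L^2}V.$$

For correntropy, $V^*$ is also the supremum over all measurable functions.

## 3. Previous Work

### 3.1. The Network Introduced in [6]

The correntropy-based constructive network (C2N2) starts at $f_0=0$ and sets $f_L=f_{L-1}+\beta_Lg_L$. The node $g_L$ maximizes $V(f_{L-1}+k_Lg)$ for a scale $k_L$, and $\beta_L$ maximizes $V(f_{L-1}+\beta g_L)$.

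Theorem 6 of [6] states that suitable scales give convergence to the global maximum for a noiseless continuous target. Its argument expands the squared error inside the exponential by means of an $L^2$ angle, whereas correntropy applies the exponential pointwise. We neither use nor decide that statement. Our concern is the noisy problem for which the method was designed.

### 3.2. Landscapes under Convex Losses

Suppose that $Q$ is concave in $t$, and let $h\in\mathcal N(B,W)$. Maurey's sampling argument [4] gives an $m$-node network $u$ with $V(f+u)\ge V(f+h)-B^2/(2\sigma^2m)$. By concavity,

$$V(f+tu)\ge(1-t)V(f)+t\Big(V(f+h)-\frac{B^2}{2\sigma^2m}\Big),\qquad 0\le t\le1. \tag{2}$$

Linear interpolation of outputs, as in (2), underlies the results in [7–12]. For correntropy, it can lose a constant however large $m$ is. We will recover (2) along a different path.

## 4. Proposed Method

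Dividing predictions by $\sigma$ reduces every statement to $\sigma=1$ and $B\ge1$. The lemmas and all proofs use this normalization.

### 4.1. Preliminaries for the Construction

We use two standard facts. First, tanh networks are dense in $L^2$ [15]. Second, the maximal function $Mp(s)=\sup_{I\ni s}|I|^{-1}\int_Ip$ of a probability density satisfies $|\{Mp>t\}|\le3/t$ [16]. Since $Mp\le\rho$, integration in $t$ gives

$$\int_0^1Mp\le1+3\log\rho. \tag{3}$$

**Lemma 1.** *Let $u_j,\varphi_j,\varphi\in L^2$, and let $\lambda_j\ge0$ be finitely many weights with sum one. Then*

$$V\Big(\sum_j\lambda_ju_j\Big)\ge\sum_j\lambda_j\Big(V(u_j)-\|u_j-\varphi_j\|^2-\|\varphi_j-\varphi\|^2\Big).$$

**Proof.** By (1), the functional $V(u)-\frac12\|u-\varphi\|^2$ is concave, and it is at most $V(u)$. Apply Jensen's inequality and $\frac12\|u_j-\varphi\|^2\le\|u_j-\varphi_j\|^2+\|\varphi_j-\varphi\|^2$. ∎

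### 4.2. Sweeping a Slab through the Input Space

For $S\subset[0,1)$, put

$$h_S(x)=h(x)\,1_S(\xi(x)).$$

We move from $f$ to $f+h$ through the functions $f+h_S$, where $S$ grows from the empty set to $[0,1)$. Each input then has either its old or its new prediction, so the valley between them is avoided.

Convexification by splitting an atomless space goes back to Lyapunov's theorem on vector measures. It is used in [17] to study duality for non-convex losses. To choose where the slab starts, we use the idea of the cycle lemma [18].

There are two difficulties. The product $h_S$ naturally needs a second hidden layer. Moreover, a thin slab brings only a small gain, so the error of a one-layer approximation must shrink in proportion to the slab while the number of nodes stays fixed.

The next lemma resolves both. It rests on the fact that the Hilbert transform squares to minus the identity, and it is related in spirit to Radon transform representations of networks [19]. A *threshold node* is a multiple of the sign of an affine function, with $\operatorname{sign}0=0$.

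**Lemma 2.** *Let $0<a\le1/100$ and $\Lambda=\log(1/a)$. Put*

$$A(z)=\frac2\pi\arctan\frac za,\qquad\psi(s)=\sum_\pm\min\Big(1,\frac{6a}{(s\pm1)^2}\Big).$$

*There is a random sum $H(z,s)$ of four threshold nodes such that, for all $|z|\le1$ and $s\in\mathbb R$,*

$$\big|EH(z,s)-A(z)1_{[-1,1)}(s)\big|\le\psi(s),\qquad EH(z,s)^2\le\Gamma(s).$$

*Here $\Gamma$ is even, constant on $[-1,1]$ and non-increasing in $|s|$, and $\Gamma(0)+\int_{\mathbb R}\Gamma\le C\Lambda^4$.*

Because $\Gamma$ is integrable, the cost of a slab is bounded by a measure of that slab.

**Lemma 3.** *Let $X$ be $(\rho,\omega)$-spread, let $m,n$ be positive integers, and let $\Lambda=2\log(10mW\rho)$. There is a measure $\kappa$ on $[0,1)$, with bounded density and total mass at most $CB^2\Lambda^5/n$, with the following property.*

*Let $f\in L^2$, $h\in\mathcal N(B,W)$ and $\eta>0$. Let $S\subset[0,1)$ be a union of $J$ disjoint intervals of the form $[s,s')$, where $4nJ\le m$. Then some network $u$ with $4nJ$ nodes satisfies*

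$$V(f+u)-\|u-h_S\|^2\ge V(f+h_S)-\kappa(S)-CB^2J\Big(J+\frac{\Lambda^4}n\Big)\omega-\eta. \tag{4}$$

### 4.3. Landscape and Convergence Analysis

Let $C_0$ be a sufficiently large absolute constant, and define

$$\varepsilon_m=C_0\,\frac{B^2}{\sigma^2}\,\frac{\log^5(10mW\rho)}m.$$

**Theorem 1.** *Let $X$ be $(\rho,\omega)$-spread, $f\in L^2$, $h\in\mathcal N(B,W)$ and $m\ge1$. For every $\eta>0$, there is a continuous path $\theta_t\in\Theta_m$, starting from any prescribed $m$ idle nodes, such that for all $0\le t\le1$,*

$$V(f+f_{\theta_t})\ge(1-t)V(f)+t\big(V(f+h)-\varepsilon_m\big)-C\frac{B^2}{\sigma^2}\omega-\eta. \tag{5}$$

The number of nodes does not depend on $\eta$. Hence, if $\omega=0$ and the gain $V(f+h)-V(f)$ exceeds $\varepsilon_m$, the infimum of the barrier is exactly zero at a finite width. The function $f$ is never changed, so it may be any previously trained model.

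**Corollary 1.** *Let $X$ be $(\rho,0)$-spread, let $f\in\mathcal N(B,W)$ have $L$ nodes, and let $\eta>0$.*

*(a) With $m$ added nodes, there is a path from $f$ on which $V\ge V(f)-\eta$ and which ends with $V\ge V^*_{B,W}-4\varepsilon_m-\eta$.*

*(b) With no added nodes and $L\ge2$, there is a path from $f$ on which $V\ge V(f)-5B^2/(\sigma^2L)$ and which ends with $V\ge V^*_{B,W}-4\varepsilon_{\lceil L/2\rceil}-\eta$.*

The construction can also be carried out continuously over a family of networks.

**Theorem 2.** *Let $X$ be $(\rho,0)$-spread, let $k\ge0$, and let*

$$c<V^*_{B,W}-(k+2)^2\varepsilon_m.$$

*Let $K$ be a finite simplicial complex of dimension at most $k$. Consider a continuous map $K\to\Theta_L$ whose networks all lie in $\mathcal N(B,W)$ and have $V>c$. After $m$ idle nodes are added, this map is homotopic to a constant within $\{\theta\in\Theta_{L+m}:V(f_\theta)>c\}$.*

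When $K$ consists of two points, the theorem joins any two such networks without leaving the superlevel set. When $K$ is a sphere, it fills loops and cavities.

For growth by single frozen nodes, we obtain the following statement.

**Corollary 2.** *Let $X$ be $(\rho,0)$-spread and $V^*<\infty$. For every network $f_0$ and every $\eta>0$, there are tanh nodes $g_L$ and weights $\beta_L$ such that $f_L=f_{L-1}+\beta_Lg_L$ satisfies*

$$V(f_L)\ge V(f_0)-\eta\ \text{ for all }L,\qquad\lim_{L\to\infty}V(f_L)=V^*.$$

### 4.4. Learning from Data Samples

Let $V$ be the empirical objective on $N\ge2$ samples with distinct inputs. Choose an affine $\xi$ that maps the inputs to distinct points of $[0,1/2]$, and let $\Delta$ be the smallest gap between them. Spread each mass $1/N$ uniformly over $[\xi(x_i),\xi(x_i)+\Delta)$. This changes the distribution function by at most $1/N$, so the empirical input is $(1/(N\Delta),\,2/N)$-spread.

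Theorem 1 therefore applies to arbitrary labels, with a barrier of $O(B^2/(\sigma^2N))$. If the inputs are drawn independently from a $(\rho,0)$-spread law, we may use half of its projection as $\xi$. A union bound over pairs then gives $\Delta\ge\delta/(2\rho N^2)$ with probability at least $1-\delta$. The number of added nodes thus grows only polylogarithmically with the sample size.

## 5. Sharpness of the Results

In this section, $V$ is the correntropy with $\sigma=1$.

### 5.1. Monotone Growth Can Fail

**Proposition 1.** *Let $X$ be uniform on $[0,3]$. Let $Y=0$ when $X\notin[1,2]$. When $X\in[1,2]$, let $Y$ equal $0,6,-6$ with probabilities $1/5,2/5,2/5$. Then $V^*>V(0)+1/16$. However, $V(u)<V(0)$ for every nonzero network $u$ that either has one node or satisfies $\sup_{[0,3]}|u|\le2$.*

On this distribution, the C2N2 rule of Section 3.1 never leaves the zero function, whatever scales $k_L$ are used. In addition, at every width, a continuous path from zero to a better network must first decrease $V$. Thus $\eta$ cannot be set to zero in Theorem 1 or Corollary 2.

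### 5.2. The Number of Nodes Is Nearly Optimal

**Theorem 3.** *There are absolute constants $c_0>0$ and $L_0$ with the following property. For $B\ge8$ and $L\ge\max(L_0,B^2)$, there are a distribution with $(2L,0)$-spread input and two $L$-node networks $f_0,f_1\in\mathcal N(B,L+1)$ such that, for every $m\le L/2$, each path in $\Theta_{L+m}$ that starts at $f_0$ and keeps*

$$V\ge V(f_0)-c_0B^2/L$$

*also keeps $V\le V(f_1)-c_0B^2/L$.*

All weights may move in this theorem, and they need not stay bounded. Taking $m=\lfloor L/2\rfloor$ and $h=f_1-f_0$ shows that $\varepsilon_m$ is optimal up to the factor $\log^5m$.

## 6. Conclusions

Adding nodes to one hidden layer does overcome the local solutions of correntropy, in a precise sense. The local maxima persist, but the barriers around all substantially suboptimal ones have infimum zero. The required width is that of the convex bound (2), up to logarithms, and no assumption on the noise is needed. The price is an arbitrarily small temporary loss, which a monotone algorithm cannot pay.

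These results concern the landscape and do not provide an efficient training algorithm. The path is built from a better network, and the input weights of the new nodes may grow without bound as $\eta\to0$. Objectives with a weight penalty are therefore not covered. We do not know whether the logarithmic factors are necessary.

## Appendix A

### Appendix A.1. Proof of Lemma 2

**Proof.** *Step 1: The random function.* In the upper half-plane, let $\Phi(\zeta)=\int_{-1}^1dx/(\zeta-x)$. For $r>0$, put

$$\ell_r(y)=\operatorname{Re}\Phi(y+ir)=\operatorname{artanh}\frac{2y}{1+r^2+y^2}.$$

This function is odd in $y$. On $y>0$, it increases to the maximum $\operatorname{arsinh}(1/r)$ and then decreases to zero. Its absolute value decreases with $r$.

Draw $(v,\tau)$ with density $(Z|v|\sqrt\tau)^{-1}$ on the region $|v|\ge a$, $0<\tau<\operatorname{arsinh}(1/(a|v|))$. The normalizing constant is

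$$Z=4\int_{a^2}^\infty\sqrt{\operatorname{arsinh}(1/r)}\,\frac{dr}r\le C\Lambda^{3/2}.$$

The set $\{\ell_{a|v|}>\tau\}$ is a bounded interval $(y_1,y_2)\subset(0,\infty)$. With $y=s+vz$, define

$$H=\frac{Z\sqrt\tau\operatorname{sign}v}{2\pi^2}\Big[\operatorname{sign}(y-y_1)-\operatorname{sign}(y-y_2)-\operatorname{sign}(y+y_2)+\operatorname{sign}(y+y_1)\Big].$$

For fixed $(z,s)$, the bracket almost surely equals $2\operatorname{sign}(y)\,1\{|\ell_{a|v|}(y)|>\tau\}$. Integration in $\tau$ gives

$$EH=\frac1{\pi^2}\int_{|v|\ge a}\ell_{a|v|}(s+vz)\frac{dv}v,\qquad EH^2\le Z\,\mathcal J,$$

where

$$\mathcal J=\int_{|v|\ge a}|\ell_{a|v|}(s+vz)|^{3/2}\frac{dv}{|v|}.$$

*Step 2: The mean.* Let $\alpha\in(0,\pi)$ be the argument of $z+ia$, and let $R=a|z+ia|\le2a$. Let $I_\vartheta$ be the integral of $\Phi(s+\zeta)\,d\zeta/\zeta$ along the ray from $Re^{i\vartheta}$ to infinity. Separating $v>0$ from $v<0$ gives $EH=\pi^{-2}\operatorname{Re}(I_\alpha-I_{\pi-\alpha})$.

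Since $\Phi(\zeta)=O(1/|\zeta|)$ at infinity, Cauchy's theorem yields

$$I_\alpha-I_{\pi-\alpha}=i\int_\alpha^{\pi-\alpha}\Phi(s+Re^{i\vartheta})\,d\vartheta.$$

The function $\chi=-\pi^{-1}\operatorname{Im}\Phi$ is the Poisson integral of $1_{[-1,1)}$, so $0\le\chi\le1$. We obtain

$$EH=\frac1\pi\int_\alpha^{\pi-\alpha}\chi(s+Re^{i\vartheta})\,d\vartheta,\qquad\frac{\pi-2\alpha}\pi=A(z).$$

Let $D$ be the distance from $s$ to $\{-1,1\}$. It remains to show that

$$|\chi(s+Re^{i\vartheta})-1_{[-1,1)}(s)|\le\min(1,6a/D^2).$$

This is trivial for $D<4a$. For $D\ge4a$, the left side is the integral of the Poisson kernel over $[-1,1]$ if $|s|>1$, and over its complement if $|s|<1$. On that set $|x-s|\ge D$, and the kernel is at most $8a/(\pi|x-s|^2)$. The two cases give $16a/(\pi D^2)$ and $16a/(\pi D)$, respectively. Since $D\le1$ in the second case, the claim follows.

*Step 3: The second moment.* For all $s$,

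$$\mathcal J\le2\int_{a^2}^\infty\operatorname{arsinh}(1/r)^{3/2}\frac{dr}r\le C\Lambda^{5/2}.$$

If $|y|\ge2$ or $r\ge1$, the argument of artanh is at most $4/5$ in absolute value, so $|\ell_r(y)|\le C/\max(|y|,r)$. The limit $\ell_0$ has only logarithmic singularities. These facts imply

$$\int_{\mathbb R}|\ell_r(y)|^{3/2}dy\le C(1+r)^{-1/2}.$$

Now let $|s|\ge4$. The values of $v$ with $|s+vz|\ge|s|/2$ contribute to $\mathcal J$ at most

$$C\int_{a^2}^\infty\max(|s|,r)^{-3/2}\frac{dr}r\le C\,\frac{\Lambda+\log|s|}{|s|^{3/2}}.$$

For the other values, $|vz|\ge|s|/2$. Hence $a|v|\ge a|s|/2$, and the substitution $y=s+vz$ gives $|dv/v|\le2|dy|/|s|$. Altogether,

$$\mathcal J\le C\,\frac{\Lambda+\log|s|}{|s|^{3/2}}+\frac C{|s|\sqrt{1+a|s|}}.$$

The right side decreases in $|s|\ge4$, and its integral over this range is at most $C\Lambda$. Let $\Gamma$ be $Z$ times this expression for $|s|>4$. For $|s|\le4$, let $\Gamma=CZ\Lambda^{5/2}$ with $C$ sufficiently large. This function has all the stated properties. ∎

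### Appendix A.2. Proof of Lemma 3

**Proof.** Apply Lemma 2 with $a=(10mW\rho)^{-2}$. Write $h=\sum_i\beta_i\tanh z_i$ and $B'=\sum_i|\beta_i|$. We may assume $B'>0$.

*Step 1: From tanh to thresholds.* Let $T_0$ have distribution function $(1+\tanh)/2$, and let $T$ be $T_0$ clipped to $[-W-1,W+1]$. For $|z|\le W$ and $0<\delta<1$,

$$E\operatorname{sign}(z-T)=\tanh z,\qquad P(|z-T|\le\delta)\le\delta,\qquad|z-T|\le3W.$$

We also have $|A(z')-\operatorname{sign}z'|\le\min(1,a/|z'|)$. With $\delta=\sqrt{3Wa}$, it follows that

$$\Big|EA\Big(\frac{z-T}{3W}\Big)-\tanh z\Big|\le\delta+\frac{3Wa}\delta\le4\sqrt{Wa}.$$

*Step 2: One interval.* For an interval $I$ of $S$ with midpoint $c_I$, put $s_I=2(\xi-c_I)/|I|$. Draw an index $i$ with probability $|\beta_i|/B'$, and draw $T$ and $H$ independently. Set

$$U_I(x)=B'\operatorname{sign}(\beta_i)\,H\Big(\frac{z_i(x)-T}{3W},\,s_I(x)\Big).$$

This is a sum of four threshold nodes in $x$. For almost every input, averaging over the draws gives

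$$|EU_I-h_I|\le B\psi_I,\qquad EU_I^2\le B^2\Gamma(s_I),$$

where $\psi_I=\psi(s_I)+4\sqrt{Wa}\,1_I(\xi)\le3$.

We next average these bounds over $X$. If the superlevel sets of a function $\phi\ge0$ are intervals, integration over the levels gives

$$E\phi(\xi(X))\le\int\phi\,p+\omega\sup\phi.$$

The function $\psi_I$ is a sum of three such functions, each bounded by one, and $\int\psi\le C\sqrt a$. By the choice of $a$,

$$E\psi_I\le C\rho\sqrt{Wa}\,|I|+3\omega\le C|I|/m+3\omega. \tag{A1}$$

Each nonempty superlevel set of $\Gamma(s_I)$, viewed as a function of $\xi$, is an interval $I'\supset I$. It satisfies $\int_{I'}p\le|I'|\inf_IMp$. Therefore,

$$E\Gamma(s_I)\le\frac{|I|}2\inf_IMp\int\Gamma+\omega\Gamma(0)\le C\Lambda^4\Big(\int_IMp+\omega\Big). \tag{A2}$$

*Step 3: Sampling.* For each interval, average $n$ independent copies of $U_I$. Let $u$ be the sum of these $J$ independent averages. At each input, the bias $e=Eu-h_S$ and the variance satisfy

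$$|e|\le B\sum_I\psi_I\le3BJ,\qquad\operatorname{Var}u\le\frac{B^2}n\sum_I\Gamma(s_I).$$

Expand $Q$ around $f+h_S$ and use (1). The mean of $V(f+u)-\|u-h_S\|^2$ over the draws is then at least

$$V(f+h_S)-E_X\Big[|e|+\tfrac32e^2+\tfrac32\operatorname{Var}u\Big]. \tag{A3}$$

We have $|e|+\frac32e^2\le6B^2J\sum_I\psi_I$ and $J/m\le1/n$. By (A1) and (A2), the subtracted term in (A3) is at most $\kappa(S)+CB^2J(J+\Lambda^4/n)\omega$, where

$$\kappa(ds)=\frac{CB^2\Lambda^4}n\big(1+Mp(s)\big)\,ds.$$

By (3), this measure has the required mass. It does not depend on $f$, $h$ or $S$.

Choose a realization of $u$ that is at least as good as the mean. Replace each $\operatorname{sign}(\cdot)$ in it by $\tanh(R\,\cdot)$. By bounded convergence, this costs at most $\eta$ for large $R$. ∎

### Appendix A.3. Proof of Theorem 1

**Proof.** By (1), $V(f+h)-V(f)\le B$. If $\varepsilon_m\ge B$, the constant path therefore satisfies (5). Otherwise, for large $C_0$, the integer $n=\lfloor m/16\rfloor$ satisfies $n\ge m/32\ge\Lambda^4$, and the measure of Lemma 3 has mass at most $\varepsilon_m$.

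*Step 1: The starting point.* The set function

$$F(S)=V(f+h_S)-V(f)=E\Big[\big(Q(Y,(f+h)(X))-Q(Y,f(X))\big)1_S(\xi(X))\Big]$$

is a finite signed measure on $[0,1)$. Define

$$\gamma=F([0,1))-\kappa([0,1)),\qquad\nu(S)=F(S)-\kappa(S)-\gamma|S|,\qquad G(s)=\nu([0,s)). \tag{A4}$$

Then $\gamma\ge V(f+h)-V(f)-\varepsilon_m$. Since $G(0)=G(1)=0$, the function $G$ extends periodically.

Choose $s_0$ with $G(s_0)\le\inf G+\eta$, and let $S_t=[s_0,s_0+t)$ modulo one. We have $\nu(S_t)=G(s_0+t)-G(s_0)\ge-\eta$. Thus,

$$V(f+h_{S_t})-\kappa(S_t)\ge V(f)+\gamma t-\eta,\qquad0\le t\le1.$$

*Step 2: A polygonal path.* Let $t_j=j/N$ for $0\le j\le N$, and write $h_j=h_{S_{t_j}}$. Each $S_{t_j}$ consists of at most two intervals. Lemma 3 gives networks $u_j$ with at most $8n\le m/2$ nodes, where $u_0=0$, such that

$$V(f+u_j)-\|u_j-h_j\|^2\ge V(f)+\gamma t_j-CB^2\omega-2\eta.$$

Moreover, $\|h_{j+1}-h_j\|^2\le B^2(\rho/N+2\omega)$. Let $u$ be a convex combination of $u_j$ and $u_{j+1}$, and let $t\in[t_j,t_{j+1}]$. Lemma 1, with $\varphi=f+h_j$, gives

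$$V(f+u)\ge V(f)+\gamma t-CB^2\omega-2\eta-\frac{|\gamma|+B^2\rho}N.$$

Choose $N$ so that the last fraction is at most $\eta$.

*Step 3: The parameters.* We alternate between two blocks of $\lfloor m/2\rfloor$ nodes, as in [11]. At time $t_j$, one block represents $u_j$ and the other is idle. During the first half of $[t_j,t_{j+1}]$, move the input weights and biases of the idle block to those of $u_{j+1}$. This does not change the function. During the second half, interpolate the output weights linearly from $u_j$ to $u_{j+1}$. The first block is then idle, and the process repeats.

The resulting path satisfies (5) with $3\eta$ in place of $\eta$. Since $\eta$ is arbitrary, the theorem follows. ∎

### Appendix A.4. Proofs of Corollaries 1 and 2

**Proof of Corollary 1.** (a) Choose $f^*\in\mathcal N(B,W)$ with $V(f^*)\ge V^*_{B,W}-\eta/2$. If $V(f)\ge V(f^*)-4\varepsilon_m$, use the constant path. Otherwise, apply Theorem 1 to $h=f^*-f\in\mathcal N(2B,W)$ with tolerance $\eta/2$.

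(b) Draw $n=\lfloor L/2\rfloor$ nodes of $f$ independently, with probabilities proportional to $|\beta_i|$. Give each draw the output weight $\operatorname{sign}(\beta_i)\sum_j|\beta_j|/n$. The resulting $u\in\mathcal N(B,W)$ has mean $f$ and variance at most $B^2/n$. As in (A3), some realization satisfies

$$V(u)-\|u-f\|^2\ge V(f)-\frac{3B^2}{2n}\ge V(f)-\frac{9B^2}{2L}.$$

Lemma 1, with $\varphi_j=\varphi=f$, gives this lower bound for $V$ on the segment from $f$ to $u$. The segment changes only output weights and leaves at least $\lceil L/2\rceil$ nodes idle. Apply (a) to $u$ with tolerance $\min(\eta,B^2/(2L))$. ∎

**Proof of Corollary 2.** We proceed in stages $j=1,2,\dots$, with $\eta_j=2^{-j}\eta$. Let $f$ be the network at the start of stage $j$. By density, there is a network $h$, possibly zero, with $V(f+h)\ge\max(V(f),V^*-\eta_j)$.

For large $m$, Appendix A.3 gives a polygonal path of networks on which $V\ge V(f)-\eta_j/2$ and which ends with $V\ge V^*-2\eta_j$. To follow a segment from $u$ to $u'$, cycle $R$ times through the nodes of $u'-u$, adding $1/R$ of each. The intermediate networks are uniformly within $O(1/R)$ of the segment. For large $R$, all of them therefore have $V\ge V(f)-\eta_j$.

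The losses of all stages sum to at most $\eta$. Throughout stage $j\ge2$, we have $V\ge V^*-2\eta_{j-1}-\eta_j$, which proves convergence. ∎

### Appendix A.5. Proof of Theorem 2

**Proof.** Write $f_q$ for the network at $q\in K$, and put $\varepsilon=(k+2)^2\varepsilon_m$. If $\varepsilon\ge2B$, every member of $\mathcal N(B,W)$ has $V>c$. It then suffices to shrink the output weights, and afterwards the other parameters, to zero.

Otherwise, let $n=\lfloor m/(4(k+2)(k+3))\rfloor$. For large $C_0$, we have $n\ge1$, and the measure $\kappa$ of Lemma 3 for $\mathcal N(2B,W)$ has mass at most $\varepsilon$. By compactness, there are $c'>c$ and $f^*\in\mathcal N(B,W)$ such that $V(f^*)-\varepsilon\ge c'$ and $V(f_q)\ge c'$ for all $q$. Fix $\eta>0$ with $(2k+5)\eta<c'-c$.

*Step 1: A continuous choice of slabs.* Define $\gamma_q,\nu_q,G_q$ by (A4), with $f=f_q$ and $h=f^*-f_q$. The function $G_q(s)$ is jointly continuous in $(q,s)$. Subdivide $K$ so that $\sup|G_q-G_v|\le\eta$ whenever $q$ lies in a simplex with vertex $v$.

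Let $s_v$ minimize $G_v$, and let $\lambda_v(q)$ be the barycentric coordinates of $q$. Put

$$S(q,t)=\bigcup_v\Big[s_v,\ s_v+\min\{1,(k+1)t\lambda_v(q)\}\Big)\pmod1.$$

At most $k+1$ of these arcs are nonempty. The set $S(q,0)$ is empty. The set $S(q,1)$ is the whole circle, because some $\lambda_v(q)\ge1/(k+1)$.

If $S=S(q,t)$ is not the whole circle, each of its maximal arcs starts at some $s_v$ with $\lambda_v(q)>0$. Each such arc has $\nu_q$-measure at least $-2\eta$. The whole circle has $\nu_q$-measure zero. Hence $\varphi(q,t)=f_q+(f^*-f_q)_S$ satisfies

$$V(\varphi(q,t))-\kappa(S)\ge V(f_q)+\gamma_q|S|-2(k+1)\eta\ge c'-2(k+1)\eta.$$

The map $\varphi$ is continuous into $L^2$, and $\varphi(q,1)=f^*$. Each $S$ consists of at most $k+2$ intervals of $[0,1)$.

*Step 2: Networks.* Triangulate $K\times[0,1]$ with both ends as subcomplexes. Make the triangulation so fine that $\|f_q-f_{q'}\|\le\eta$ and $\|\varphi(q,t)-\varphi(q',t')\|^2\le\eta$ within each simplex. Take its barycentric subdivision. Color each new vertex by the dimension of the simplex of which it is the barycenter. There are at most $k+2$ colors, and the vertices of any simplex have different colors.

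For each vertex $y=(q_y,t_y)$, Lemma 3 gives a network $u_y$ with at most $4n(k+2)$ nodes such that

$$V(f_{q_y}+u_y)-\|f_{q_y}+u_y-\varphi(y)\|^2\ge c'-(2k+3)\eta.$$

For $t_y=0$, we take all nodes of $u_y$ idle.

Let $\lambda_y$ be the barycentric coordinates in this triangulation. Let $\mu_y$ be proportional to $(\lambda_y-1/(2k+4))_+$, with $\sum_y\mu_y=1$. These continuous weights are well defined because $\max_y\lambda_y\ge1/(k+2)$. The network

$$u(q,t)=f_q+\sum_y\mu_y(q,t)u_y$$

is within $\eta$ in $L^2$ of $\sum_y\mu_y(f_{q_y}+u_y)$. By Lemma 1 with $\varphi=\varphi(q,t)$, and by (1),

$$V(u(q,t))\ge c'-(2k+5)\eta>c. \tag{A5}$$

*Step 3: Parameters.* Give each color a block of $4n(k+2)$ new nodes. For vertices of one color, the closed sets $\{\lambda_y\ge1/(2k+4)\}$ are disjoint. On each such set, assign to the block the input weights and biases of $u_y$. Extend them continuously to $K\times[0,1]$ by Tietze's theorem. The output weights of the block are those of $u_y$ multiplied by $\mu_y$ on that set, and zero outside all these sets.

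This represents $u(q,t)$ by continuous parameters. At $t=0$, all new nodes are idle, so their parameters can first be moved into position without changing the function.

*Step 4: Contraction.* One further block is available. Lemma 3 with $f=0$, $h=f^*$ and $S=[0,1)$ gives a network $u^*$ that fits into this block and satisfies $V(u^*)-\|u^*-f^*\|^2\ge c'-\eta$.

Load its input weights and biases into the idle block. Then interpolate all output weights linearly from $u(q,1)$ to $u^*$. Lemma 1 with $\varphi=f^*$ shows that (A5) remains valid. Every other node is now idle, and we shrink its parameters to zero. The final parameter does not depend on $q$. ∎

### Appendix A.6. Proof of Proposition 1

**Proof.** For $x\in[1,2]$, the conditional correntropy of the prediction $t$ is

$$\bar Q(t)=\tfrac15e^{-t^2/2}\big(1+4e^{-18}\cosh6t\big).$$

Since $\bar Q(6)\ge2/5$, we have $V^*-V(0)\ge(2/5-\bar Q(0))/3>1/16$.

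For $0<|t|\le2$, the power series gives $\cosh6t-1\le e^{12}t^2/4$. Hence

$$\bar Q(t)\le\bar Q(0)\,e^{-t^2/2}(1+e^{-6}t^2)<\bar Q(0).$$

Outside $[1,2]$, the prediction zero is strictly optimal. This proves the claim for $\sup|u|\le2$.

For $|t|\ge2$, we have $\bar Q(t)<1/2<1-e^{-t^2/2}$. Consequently,

$$\bar Q(t)-\bar Q(0)<1-e^{-t^2/2}\quad\text{for all }t\ne0.$$

A one-node network $u$ is monotone, so $|u(x)|\le\max(|u(x-1)|,|u(x+1)|)$. Whenever $x\in(1,2)$ and $u(x)\ne0$, the gain at $x$ is therefore smaller than the combined loss at $x-1$ and $x+1$. A nonzero node vanishes at no more than one point. Integration over $(1,2)$ gives $V(u)<V(0)$. ∎

### Appendix A.7. Proof of Theorem 3

**Proof.** Put $n=L-1$. We first take $X$ standard Gaussian in $\mathbb R^{2n}$ and truncate it at the end. Let $\mathcal I_0$ and $\mathcal I_1$ be the first and the last $n$ indices. Define

$$f_j(x)=(2j-1)\frac B2+\frac B{4n}\sum_{i\in\mathcal I_j}\tanh(x_i-1),\qquad j=0,1.$$

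The constant term is one node with output weight $\pm3B/4$ and bias $\operatorname{artanh}(2/3)$. Each $f_j$ thus has $L$ nodes and output weights of $\ell_1$ norm $B$. Everywhere, $f_0\le-2$ and $f_1\ge2$.

*Step 1: Two equal peaks.* Let $D=(f_1-f_0)/2\ge2$. Let $R=R(x)>D$ be the unique positive solution of $R\tanh(RD)=D$. Let $V_0$ be the correntropy for $Y=(f_0+f_1)/2\pm R$, with equally likely signs.

At offset $t$ from the midpoint, the conditional correntropy is $\bar Q(t)=e^{-(t^2+R^2)/2}\cosh Rt$. Its logarithmic derivative $-t+R\tanh Rt$ is strictly concave for $t>0$ and vanishes at $0$ and $D$. Thus $\bar Q$ increases on $[0,D]$ and decreases afterwards, and $\bar Q(D)\ge\bar Q(R)\ge1/2$.

For $t\ge1$, we have $(\log\bar Q)''=-1+R^2\operatorname{sech}^2Rt\le-1/2$. It follows that $\bar Q(D)-\bar Q(t)\ge\frac1{10}\min(1,(|t|-D)^2)$ for all $t$. Therefore, for every $f$,

$$V_0(f_0)=V_0(f_1)\ge V_0(f)+\tfrac1{10}E\min\big(1,(f-f_0)^2,(f-f_1)^2\big). \tag{A6}$$

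*Step 2: Directions that a network misses.* Let $f$ have at most $3L/2$ nodes. Let $\Pi$ be the orthogonal projection onto the orthogonal complement of its input weights. For $L\ge10$, we have $\operatorname{tr}\Pi\ge n/3$. Choose $j$ with $\sum_{i\in\mathcal I_j}\Pi_{ii}\ge n/6$.

The vectors $Z=\Pi X$ and $U=X-Z$ are independent, and $f(X)$ is a function of $U$. Gaussian integration by parts gives

$$E\big[(|Z|^2-\operatorname{tr}\Pi)f_j(X)\mid U\big]=\frac B{4n}E[\Psi\mid U],\qquad\Psi=\sum_{i\in\mathcal I_j}\Pi_{ii}\tanh''(X_i-1).$$

The number $c_1=E\tanh''(X_1-1)$ is positive, since $\tanh''$ is odd and positive on the negative half-line. We have $E\Psi\ge c_1n/6$ and $\operatorname{Var}\Psi\le n$. By Chebyshev's inequality, the event

$$\mathcal A=\{E[\Psi\mid U]\ge c_1n/12\}$$

has probability at least $3/4$ when $L_0$ is large.

Put $\lambda=B/(4\sqrt n)\le1$. Since $\operatorname{Var}|Z|^2\le4n$, the Cauchy–Schwarz inequality gives $\operatorname{Var}(f_j\mid U)\ge c_1^2\lambda^2/576$ on $\mathcal A$. The function $f_j$ is $\lambda$-Lipschitz. By Gaussian concentration, its conditional fourth central moment is at most $C\lambda^4$.

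Let $f_j'$ be a conditionally independent copy of $f_j(X)$. The Paley–Zygmund inequality gives $P(|f_j-f_j'|\ge c_2\lambda\mid U)\ge c_2$ on $\mathcal A$, for an absolute $c_2\in(0,1)$. When the two copies differ by this much, one of them is at distance at least $c_2\lambda/2$ from $f(X)$. Hence

$$E\big[\min(1,(f-f_j)^2)\mid U\big]\ge c_2^3\lambda^2/8\quad\text{on }\mathcal A. \tag{A7}$$

*Step 3: The barrier.* Define $\mathcal M(f)=E\max(-1,\min(1,f(X)))$. This functional is continuous in the parameters, and $\mathcal M(f_0)=-1$.

If $\mathcal M(f)=0$, both $\{f<1\}$ and $\{f>-1\}$ have probability at least $1/2$. Take the first event if $j=0$ and the second if $j=1$. On this event, $|f-f_{1-j}|\ge1$. The event is determined by $U$, and its intersection with $\mathcal A$ has probability at least $1/4$. By (A6) and (A7),

$$V_0(f)\le V_0(f_0)-\delta,\qquad\delta=c_3B^2/L,$$

for an absolute $c_3\in(0,1)$.

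*Step 4: Tilting and truncation.* With probability $\delta/4$, independently, replace $Y$ by $f_1(X)$. The new correntropy is

$$V=(1-\delta/4)V_0+(\delta/4)V_1,\qquad V_1(f)=Ee^{-(f-f_1)^2/2}.$$

If $\mathcal M(f)=0$, Step 3 gives $V(f)\le V(f_0)-\delta/2$. If $\mathcal M(f)\le0$, then $P(f<1)\ge1/2$, so $V_1(f)\le(1+e^{-1/2})/2<5/6$. Together with (A6), this gives $V(f)\le V(f_1)-\delta/24$.

Finally, condition the data on $\max_i|X_i|\le L$, while keeping the Gaussian definition of $\mathcal M$. Every value of $V$ changes by at most $4Le^{-L^2/2}$, which is below $\delta/100$ for large $L_0$. Now $f_0,f_1\in\mathcal N(B,L+1)$, and $\xi=(x_1+L)/(3L)$ shows that the input is $(2L,0)$-spread.

A path from $f_0$ that keeps $V\ge V(f_0)-\delta/50$ cannot reach $\mathcal M=0$. It therefore keeps $\mathcal M<0$, and hence $V\le V(f_1)-\delta/50$. The theorem holds with $c_0=c_3/50$. ∎
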